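# Reduced-order Consensus with Edge-dependent Gains: Tree Packing, Effective Resistances and Lower Kadison–Singer Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what is lost when each edge $e$ of a known undirected network of identical controllable linear agents may use its own gain, but only of rank $r_e$. A prescribed consensus speed is shown to be attainable exactly when the ranks admit a packing of sufficiently many spanning trees. We then fix the total gain on each edge and compare with a common gain of rank $q$. Let $\varepsilon$ be $q$ times the largest ratio of an edge's effective resistance to $r_e$. If $\varepsilon<1/2$, a fraction $1-2\sqrt{\varepsilon(1-\varepsilon)}$ of the coupling strength can be retained, whatever the number of agents. For any fixed $\varepsilon<1$, a fraction $(1-\sqrt\varepsilon)^2-o(1)$ can be retained as $q\to\infty$, and the threshold $1$ cannot be raised. The main tool is a lower-bound counterpart of the Marcus–Spielman–Srivastava partition theorem, whose constant is optimal as the number of classes grows.

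## I. Introduction

Consensus among $N$ identical linear agents is usually sought with the protocol

$$u_i=-\mu K\sum_{j\in\mathcal N_i}(x_i-x_j),\qquad i=1,\dots,N, \tag{1}$$

where $\mu>0$ is the coupling strength. The rank $q$ of $K$ is the number of scalar signals that an edge must carry. Nguyen [1] called it the order of the controller and lowered it through the choice of LQR weights. However, a common gain cannot have order below the geometric multiplicity of an eigenvalue that it must move. Vehicles in the plane already need order two.

The edge dynamics of [1] has one state for each edge, which suggests giving each edge its own gain. It also contains the matrix $\bar L=E^TL^\dagger E$, whose eigenvalues are used there but whose entries are not. We ask on which graphs the order can then be reduced further, down to one, and how much coupling strength this costs. The second answer is expressed through the diagonal of $\bar L$.

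Edge-dependent matrix gains were studied in [2]. For integrator agents, [3] gave sufficient graph conditions for consensus with singular gains, and the underlying rank question is a tree-packing result from rigidity theory [4]. These rank conditions give no bound on the loss of speed that is uniform in $N$.

Such a bound calls for splitting vectors with $\sum_i f_if_i^T=I$ and $\|f_i\|^2\le\varepsilon/q$ into $q$ classes, each with a large smallest eigenvalue. Marcus, Spielman and Srivastava [5] bounded the *largest* eigenvalue of every class by $(1+\sqrt\varepsilon)^2/q$. A lower bound for two classes and $\varepsilon<1/2$ was obtained in [6]. Repeated halving gives bounds of the form $(1-C\sqrt\varepsilon)/q$, which are useful for small $\varepsilon$ [7], [8]. For all $\varepsilon\le1$, the classes can be made spanning, but without an eigenvalue bound [9]. The factor $(1-\sqrt\varepsilon)^2$ is known for a single reweighted subfamily [10]. We know of no earlier dimension-free lower bound for a whole partition that approaches the range $\varepsilon<1$.

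The first contribution is an exact graph condition for consensus of general linear agents with prescribed edge orders and speed (Theorem 1).

The second and main contribution is quantitative. *All $q$ classes can be given smallest eigenvalue at least $((1-\sqrt\varepsilon)^2-o(1))/q$ as $q\to\infty$, for any fixed $\varepsilon<1$, and this constant is optimal for general vectors* (Theorem 2). The analogous statement for arbitrary independent random vectors is false above $\varepsilon=1/2$, so the classes are extracted in several rounds. Theorem 3 and Corollary 1 turn these bounds into controllers.

Section II treats existence, Section III proves the partition theorem, and Section IV gives the design and an example. Section V lists what remains open.

## II. Edge Gains and Existence of Consensus Controllers

### A. Preliminaries

Let $\mathcal G$ be a connected simple undirected graph with $N\ge2$ nodes. Its incidence matrix $E$ has columns $E_e$. Its Laplacian $L=EE^T$ has pseudoinverse $L^\dagger$ and smallest positive eigenvalue $\lambda_2(L)$. The matrix $\bar L=E^TL^\dagger E$ is an orthogonal projection of rank $N-1$ [1, Lemma 2]. Its diagonal entry $\bar L_{ee}$ is the effective resistance of $e$, and

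$$\sum_e\bar L_{ee}=N-1. \tag{2}$$

Each edge is given an integer order $r_e\ge1$. The multigraph with $r_e$ parallel copies of each edge $e$ is denoted by $\mathcal G^r$.

**Lemma 1** ([11]). *A multigraph contains $d$ edge-disjoint spanning trees if and only if, for every partition of its nodes into $p$ nonempty parts, at least $d(p-1)$ edges join different parts.*

### B. Edge Gains

The agents are $\dot x_i=Ax_i+Bu_i$, where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and $(A,B)$ is controllable. We replace (1) by

$$u_i=-\sum_{j\in\mathcal N_i}K_{\{i,j\}}(x_i-x_j),\qquad K_e\in\mathbb R^{m\times n},\quad \operatorname{rank}K_e\le r_e. \tag{3}$$

The closed-loop matrix is

$$\mathbb A=I_N\otimes A-\sum_eE_eE_e^T\otimes BK_e.$$

It preserves both the consensus subspace and $\mathcal D=\{x:\sum_ix_i=0\}$. The edge state $z=(E^T\otimes I_n)x$ determines the component of $x$ in $\mathcal D$, and conversely. The *consensus speed* is $-\max\operatorname{Re}\lambda$ over the eigenvalues of $\mathbb A|_{\mathcal D}$. Consensus holds for all initial states exactly when this speed is positive.

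### C. Existence

For $\alpha\ge0$, let $d_\alpha$ be the largest geometric multiplicity of an eigenvalue of $A$ with $\operatorname{Re}\lambda\ge-\alpha$. Put $d_\alpha=0$ if there is no such eigenvalue.

**Theorem 1.** *A controller (3) with consensus speed greater than $\alpha$ exists if and only if $\mathcal G^r$ contains $d_\alpha$ edge-disjoint spanning trees.*

*Proof.* Suppose that the trees do not exist. Lemma 1 gives a partition into $p$ parts whose crossing edges have total order less than $d_\alpha(p-1)$. Choose $\lambda$ with $\operatorname{Re}\lambda\ge-\alpha$ and $\dim\ker(A-\lambda I)=d_\alpha$.

Consider the complex vectors $x$ that are constant on each part, take values in this kernel, and satisfy $\sum_ix_i=0$. They form a space of dimension $d_\alpha(p-1)$. The equations $K_e(x_i-x_j)=0$ on the crossing edges have smaller total rank, so they have a nonzero solution. It satisfies $\mathbb Ax=\lambda x$, and the speed is at most $\alpha$.

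For the converse we use Wonham's decomposition [12, Ch. 1]. In a suitable real basis, $A$ is block upper triangular, and the characteristic polynomials of its diagonal blocks $A_1,A_2,\dots$ are the invariant factors of $A$, starting with the minimal polynomial. Moreover, there are vectors $Bh_k$ that vanish below block $k$ and whose $k$th block $b_k$ makes $(A_k,b_k)$ controllable.

Every eigenvalue of $A_k$ has geometric multiplicity at least $k$ in $A$. Hence $A_k+\alpha I$ is Hurwitz for $k>d_\alpha$. For $k\le d_\alpha$, let $P_k\succ0$ solve

$$P_k(A_k+\alpha I)+(A_k+\alpha I)^TP_k+I-P_kb_kb_k^TP_k=0.$$

Then $A_k+\alpha I-gb_kb_k^TP_k$ is Hurwitz for all $g\ge1$, with Lyapunov matrix $P_k$.

Let $L_k$ be the Laplacian of the $k$th tree, and let $\Pi_k$ extract block $k$ of the state. For each copy of $e$ in that tree, add the rank-one term $h_kb_k^TP_k\Pi_k/\lambda_2(L_k)$ to $K_e$. The trees are disjoint, so $\operatorname{rank}K_e\le r_e$.

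When the states are grouped by $k$, the matrix $\mathbb A|_{\mathcal D}$ is block upper triangular. Diagonalizing $L_k$ splits its $k$th diagonal block, for $k\le d_\alpha$, into matrices $A_k-gb_kb_k^TP_k$ with $g\ge1$. The remaining diagonal blocks consist of copies of $A_k$. All eigenvalues therefore have real part below $-\alpha$. ∎

The gains in this proof scale as $1/\lambda_2(L_k)$, which can be far larger than $1/\lambda_2(L)$. To avoid this, the trees must be replaced by subgraphs that each hold a fixed share of $L$.

## III. Partitions with Lower Spectral Bounds

### A. Independent Random Vectors

A real polynomial is *real stable* if it has no zero with all variables in the open upper half plane. A real point $w$ is *above the roots* of $p$ if $p(y)>0$ whenever $y\ge w$ coordinatewise. Write $\Phi_i^p=\partial_ip/p$.

Let $v_1,\dots,v_J$ be independent real random vectors of finite support, and let $S_i=\mathbb E\,v_iv_i^T$. We use the following facts. In [5] they are stated for $1-\partial_i$ and the largest root, and changing the signs of the variables gives the forms below.

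**Lemma 2** ([5, Secs. 3–5]).

(i) *The polynomial*

$$\mathbb E\det\Big(\sum_iv_iv_i^T-\lambda I\Big)=\prod_i(1+\partial_i)\det\Big(\sum_iy_iS_i-\lambda I\Big)\Big|_{y=0}$$

*is real-rooted. With positive probability, the smallest eigenvalue of $\sum_iv_iv_i^T$ is at least its smallest root.*

(ii) *The polynomial $\det(y_0I+\sum_iy_iS_i)$ is real stable. Real stability is preserved by $1+\partial_i$, and by fixing a variable at a real value unless the result is zero.*

(iii) *Above the roots of a real stable $p$, each $\Phi_i^p$ is nonnegative, and is nonincreasing and convex in each coordinate.*

The next proof adapts the barrier argument of [5]. Here the barrier moves toward the roots, as it does for the differentiation operator in [13]. The freedom to choose $X$ will be essential.

**Lemma 3.** *Let $X\succ0$, $Z\succ0$ and $0<\tau<1$ satisfy*

$$\operatorname{tr}(X^{-1}S_i)\le\frac{\tau}{1+\tau}\ \text{ for all } i,\qquad (1-\tau)\Big(\sum_iS_i-X\Big)\succeq Z.$$

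*Then $\sum_iv_iv_i^T\succeq Z$ with positive probability.*

*Proof.* After a congruence by $Z^{-1/2}$, we may assume $Z=I$. Put $\theta=1-\tau$ and $\phi=\tau/(1-\tau^2)$, and define the real stable polynomials

$$p_0=\det\Big((y_0-1)I+\sum_iy_iS_i\Big),\qquad p_j=(1+\partial_j)p_{j-1}.$$

Let $w_j$ be the point with $y_0=\dots=y_j=0$ and $y_{j+1}=\dots=y_J=\theta$. We claim that $w_j$ is above the roots of $p_j$ and that $\Phi_i^{p_j}(w_j)\le\phi$ for $1\le i\le J$.

For $j=0$, we have $\theta\sum_iS_i-I\succeq\theta X\succ0$. Thus $w_0$ is above the roots, and $\Phi_i^{p_0}(w_0)\le\operatorname{tr}(X^{-1}S_i)/\theta\le\phi$.

Assume the claim for $j-1$. Write $p=p_{j-1}$, and let $\mathbf e_j$ be the $j$th coordinate vector. For any $y\ge w_{j-1}$, the polynomial $t\mapsto p(y+t\mathbf e_j)$ has only real negative roots $-a_l$. By monotonicity,

$$\sum_l\frac1{a_l}=\Phi_j^p(y)\le\phi.$$

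Hence $a_l\ge1/\phi>\theta$, and $p(y-\theta\mathbf e_j)>0$. So $w_j$ is above the roots of $p$, and therefore of $p_j=p(1+\Phi_j^p)$. Taking $y=w_{j-1}$ also gives

$$1+\Phi_j^p(w_j)=1+\sum_l\frac1{a_l-\theta}\le1+\frac{\phi}{1-\theta\phi}=\frac1\theta.$$

Since $\partial_i\Phi_j^p=\partial_j\Phi_i^p\le0$, we obtain

$$\Phi_i^{p_j}(w_j)=\Phi_i^p(w_j)+\frac{\partial_j\Phi_i^p(w_j)}{1+\Phi_j^p(w_j)}\le\Phi_i^p(w_j)+\theta\,\partial_j\Phi_i^p(w_j)\le\Phi_i^p(w_{j-1}).$$

The last step is convexity, as $w_{j-1}=w_j+\theta\mathbf e_j$. This proves the claim.

For $j=J$, the claim shows that the polynomial in Lemma 2(i) has no root $\lambda\le1$. The conclusion follows. ∎

**Remark 1.** If $\sum_iS_i=I$ and $\operatorname{tr}S_i\le\varepsilon$, Lemma 3 gives a positive bound for $\varepsilon<1/2$. No dimension-free bound holds under these hypotheses for $\varepsilon>1/2$.

To see this, fix a rational $\beta\in(1/2,1)$ and a small $\sigma>0$ such that $1/\sigma$ and $(1-\beta)/\sigma$ are integers. Take a rooted tree of depth $h$ in which the root has $1/\sigma$ children and every other node of depth less than $h$ has $(1-\beta)/\sigma$ children. Give each non-root node $i$ the vector $\sqrt\beta\,\mathbf e_i\pm\sqrt\sigma\,\mathbf e_{\mathrm{parent}(i)}$, with an independent fair sign. Give each leaf the additional vector $\sqrt{1-\beta}\,\mathbf e_i$.

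Then $\sum S_i=I$ and all traces are at most $\beta+\sigma$. In every outcome, there is a vector with root entry $1$ that is orthogonal to all vectors of the first kind. The quadratic form of $\sum v_iv_i^T$ at this vector is $((1-\beta)/\beta)^h$, which tends to zero as $h\to\infty$.

### B. Extraction in Rounds

Say that a finite family of real vectors $f_i$ has *lower bound* $\gamma$ if $\sum_if_if_i^T\succeq\gamma I$. One round of the construction splits a family into classes with unequal lower bounds.

**Lemma 4.** *Given $\gamma_1,\dots,\gamma_s>0$, put*

$$a=\sum_k(\gamma_k+\sqrt{\gamma_k}),\qquad b=\sum_k(1+\sqrt{\gamma_k}),\qquad \rho=a+b+\frac{b^2}{\max(a,b)}.$$

*Every family with $\|f_i\|\le1$ and lower bound $\rho$ can be partitioned into $s$ classes with lower bounds $\gamma_1,\dots,\gamma_s$.*

*Proof.* Put $\tau=b/(\rho-b)$. Since $\rho-b\ge\max(a,b)$,

$$(1-\tau)\rho=\rho-b-\frac{b^2}{\rho-b}\ge a.$$

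In particular, $0<\tau<1$. Work in the direct sum of $s$ copies of the ambient space. Independently for each $i$, let $v_i$ be $f_i$ placed in copy $k$ with probability $(\gamma_k+\sqrt{\gamma_k})/a$. Let $X$ be block diagonal with blocks $(\rho\sqrt{\gamma_k}/a)I$. Then

$$\operatorname{tr}(X^{-1}S_i)\le\frac b\rho=\frac{\tau}{1+\tau}.$$

The matrix $(1-\tau)(\sum_iS_i-X)$ is block diagonal, and its $k$th block is at least $(1-\tau)(\rho\gamma_k/a)I\succeq\gamma_kI$. Apply Lemma 3 with $Z=\operatorname{diag}\{\gamma_kI\}$. ∎

Note that $a+b=\sum_k(1+\sqrt{\gamma_k})^2$. For small equal targets, the last term of $\rho$ nearly doubles the requirement. It is relatively small when one large target dominates the sum. We therefore extract a few classes at a time and keep the rest as one large class, in the spirit of Rödl's nibble [14].

**Theorem 2.** *Let $q\ge1$ be an integer and let $\gamma>0$.*

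(i) *In any dimension, every finite family with $\|f_i\|\le1$ and lower bound*

$$(q+6q^{3/4})(1+\sqrt\gamma)^2$$

*can be partitioned into $q$ classes, each with lower bound $\gamma$.*

(ii) *Statement (i) is false if this number is replaced by any $\rho<\big(\sqrt q\,(1+\sqrt\gamma)-1\big)^2$.*

*Thus the least sufficient lower bound is asymptotic to $q(1+\sqrt\gamma)^2$ as $q\to\infty$, uniformly in $\gamma$.*

*Proof.* (i) Put $g=(1+\sqrt\gamma)^2\ge1$ and $F(q)=q+6q^{3/4}$. If $q\le6^4$, then $F(q)\ge2q$. Lemma 4 with $q$ targets equal to $\gamma$ then applies, because $a+b=qg$ and $\rho\le a+2b\le2qg$.

For $q>6^4$ we use induction. Put

$$w=q^{1/4}>6,\qquad t=\lceil w^3\rceil\le q/2,\qquad F'=F(q-t).$$

We have $F'\le F(q)\le2q$. Also $F'\ge q$, because $6(q-t)^{3/4}\ge3w^3\ge t$.

Use Lemma 4 with $t$ targets equal to $\gamma$ and one target equal to $gF'$. For these targets,

$$a+b=tg+(1+\sqrt{gF'})^2\le g\,(t+F'+2\sqrt{F'}+1)\le g\,(t+F'+2.9w^2).$$

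Moreover, $a\ge gF'$ and $b\le\sqrt g\,(t+1+\sqrt{F'})$. Hence

$$\frac{b^2}{a}\le\Big(1+\frac{t+1}{\sqrt{F'}}\Big)^2\le\Big(w+1+\frac2{w^2}\Big)^2\le1.4w^2.$$

Lemma 4 thus requires a lower bound of at most $g(F'+t+4.3w^2)$. This is available, since concavity of $q^{3/4}$ gives

$$F(q)-F'\ge t+\frac{4.5\,t}{w}\ge t+4.5w^2.$$

We obtain $t$ classes with lower bound $\gamma$ and one class with lower bound $gF(q-t)$. The induction hypothesis splits the latter into the other $q-t$ classes.

(ii) Choose $\kappa\in(1,(1+\sqrt\gamma)^2)$ with $(\sqrt{q\kappa}-1)^2>\rho$. Take $q\lfloor\kappa h\rfloor$ independent Gaussian vectors in $\mathbb R^h$ with mean zero and covariance $I/h$, and let $h\to\infty$. By standard Gaussian estimates [15], with probability tending to one all norms are $1+o(1)$ and the family has lower bound $(\sqrt{q\kappa}-1)^2-o(1)$.

For a set $T$ of $\lfloor\kappa h\rfloor$ indices, let $s_1,\dots,s_h$ be the singular values of the matrix formed by those vectors. Put

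$$\psi_T=\frac1h\sum_{l=1}^h\max(\sqrt\gamma-s_l,0).$$

By the Marchenko–Pastur law, the limiting distribution of the $s_l$ has support $[\sqrt\kappa-1,\sqrt\kappa+1]$. Since $\sqrt\kappa-1<\sqrt\gamma$, we have $\mathbb E\psi_T\to c>0$.

By Mirsky's inequality, $\psi_T$ is a $(1/h)$-Lipschitz function of the underlying standard Gaussian entries. Gaussian concentration gives $\Pr(\psi_T=0)\le e^{-c^2h^2/4}$ for large $h$. There are at most $2^{q\kappa h}$ sets $T$. So, with probability tending to one, none of them has lower bound $\gamma$.

Every partition into $q$ classes has a class contained in such a set. Dividing all vectors by $\max(1,\max_i\|f_i\|)$ gives the counterexample. ∎

## IV. Reduced-Order Design with Fixed Total Gain

### A. General Approach

View a common gain of rank $q$ as $q$ channels, each with weight one on every edge. We redistribute this weight within each edge. Call symmetric matrices $W_e\in\mathbb R^{q\times q}$ *admissible* if

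$$W_e\succeq0,\qquad \operatorname{tr}W_e=q,\qquad \operatorname{rank}W_e\le r_e.$$

Let $\eta^*$ be the largest $\eta$ for which some admissible weights satisfy

$$\mathcal L_W:=\sum_eE_eE_e^T\otimes W_e\ \succeq\ \eta\,(L\otimes I_q). \tag{4}$$

Taking traces shows that $\eta^*\le1$. For integrators $\dot x_i=u_i\in\mathbb R^q$, the gains $K_e=\mu W_e$ give speed at least $\eta\mu\lambda_2(L)$, whereas (1) with $K=I_q$ gives $\mu\lambda_2(L)$. Thus $\eta^*$ measures the coupling strength that can be retained in all modes at once. Define the *load*

$$\varepsilon=q\max_e\frac{\bar L_{ee}}{r_e}.$$

**Theorem 3.** *The following statements hold for every $N$.*

(i) *If $\varepsilon<1/2$, then $\eta^*\ge1-2\sqrt{\varepsilon(1-\varepsilon)}$.*

(ii) *Let $c_q=(1+6q^{-1/4})^{-1/2}$. If $\sqrt\varepsilon<c_q$, then $\eta^*\ge(c_q-\sqrt\varepsilon)^2$.*

(iii) *If $r_e<q\bar L_{ee}$ on every edge, then $\eta^*=0$. In particular, $\eta^*=0$ on every edge-transitive graph with equal orders and $\varepsilon>1$.*

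(iv) *If $\mathcal G$ is triangle-free and $k$-regular, $k\ge q\ge2$, and all $r_e=1$, then*

$$\eta^*\le1-\sqrt{\frac{q-1}{k-1}}.$$

*The bounds in (i) and (ii) are achieved with diagonal weights.*

*Proof.* Represent each of the $r_e$ copies of $e$ by the vector $(L^\dagger)^{1/2}E_e/\sqrt{r_e}$ in $\mathbf 1_N^\perp$. These vectors $f_i$ satisfy $\sum_if_if_i^T=I$ on $\mathbf 1_N^\perp$ and $\|f_i\|^2\le\varepsilon/q$.

Suppose that they are partitioned into $q$ classes with lower bound $\eta/q$. Let $n_{el}$ be the number of copies of $e$ in class $l$. The weights

$$W_e=\frac q{r_e}\operatorname{diag}\{n_{e1},\dots,n_{eq}\}$$

are admissible. Multiplying each class inequality by $L^{1/2}$ on both sides gives (4).

(i) Let $v_i=\sqrt q\,f_i\otimes\mathbf e_l$, with $l$ uniform and independent for each $i$. Then $\sum_iS_i=I$ and $\operatorname{tr}S_i\le\varepsilon$. Apply Lemma 3 with

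$$\tau=\sqrt{\frac{\varepsilon}{1-\varepsilon}},\qquad X=\varepsilon\Big(1+\frac1\tau\Big)I,\qquad Z=(1-\tau)(I-X)=\big(1-2\sqrt{\varepsilon(1-\varepsilon)}\big)I.$$

(ii) Put $\eta=(c_q-\sqrt\varepsilon)^2$ and $\gamma=\eta/\varepsilon$. The vectors $\sqrt{q/\varepsilon}\,f_i$ have norm at most one and lower bound

$$q/\varepsilon=(q+6q^{3/4})(1+\sqrt\gamma)^2.$$

Theorem 2(i) gives the required partition.

(iii) By (2), $\operatorname{rank}\mathcal L_W\le\sum_er_e<q(N-1)=\operatorname{rank}(L\otimes I_q)$. Hence (4) fails for every $\eta>0$.

(iv) We may assume $\eta^*>0$. Take optimal weights and any $\eta\in(0,\eta^*)$. Put $\Delta_e=W_e-\eta I$ and $Z_i=\sum_{e\ni i}\Delta_e$. The positive semidefinite matrix $\mathcal L_W-\eta L\otimes I_q$ has diagonal blocks $Z_i\succeq k(\eta^*-\eta)I\succ0$, and its block on an edge $e$ is $-\Delta_e$. The neighbors of $i$ are pairwise nonadjacent, so a Schur complement gives

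$$Z_i\succeq\sum_{j\in\mathcal N_i}\Delta_{\{i,j\}}Z_j^{-1}\Delta_{\{i,j\}}. \tag{5}$$

Each $\Delta_e$ has eigenvalues $q-\eta$ and $-\eta$. Therefore

$$\sum_{e\ni j}\Delta_e^2=(q-2\eta)Z_j+k\eta(q-\eta)I.$$

Also $\operatorname{tr}Z_j=qk(1-\eta)$, which implies $\operatorname{tr}Z_j^{-1}\ge q/(k(1-\eta))$. Take traces in (5), sum over $i$, and divide by $Nq$. This yields

$$k(1-\eta)\ge q-2\eta+\frac{\eta(q-\eta)}{1-\eta},$$

which is equivalent to $(k-1)(1-\eta)^2\ge q-1$. Let $\eta$ increase to $\eta^*$. ∎

Since $c_q\to1$, parts (ii) and (iii) show that *the threshold on the load tends to one as $q\to\infty$*. The square-root loss at small load is also unavoidable. On the complete bipartite graph $K_{k,k}$ with $k\ge q\ge2$ and $r_e=1$, we have $\varepsilon=q(2k-1)/k^2$, and

$$1-2\sqrt\varepsilon\ \le\ \eta^*\ \le\ 1-\tfrac12\sqrt\varepsilon.$$

**Remark 2.** Theorem 3 also allocates orders on an arbitrary graph with $M$ edges. The choice $r_e=\lceil q\bar L_{ee}/\varepsilon_0\rceil$ has load at most $\varepsilon_0$. By (2), its total order is at most $q(N-1)/\varepsilon_0+M$. Any choice with $\eta^*>0$ needs total order at least $q(N-1)$.

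### B. LQR-based Controllers

Let $Q\succeq0$ and $R\succ0$, with $(Q^{1/2},A)$ detectable. Let $P\succeq0$ be the stabilizing solution of

$$PA+A^TP+Q-PBRB^TP=0.$$

The gain used in [1] is $K=RB^TP$; see also [16]. Let $q\ge1$ be its rank. Factor $R^{1/2}B^TP=UC$, where $U$ has $q$ orthonormal columns, and put $H=R^{1/2}U$. Then

$$K=HC,\qquad PBH=C^T,\qquad PBRB^TP=C^TC.$$

**Corollary 1.** *Let admissible weights satisfy (4), and let $2\mu\eta\lambda_2(L)>1$. Then the gains $K_e=\mu HW_eC$ have rank at most $r_e$ and achieve consensus. If also $P\succ0$ and $Q\succeq2\alpha P$, the speed is at least $\alpha$.*

*In particular, if $q\bar L_{ee}\le1/15$ on every edge, there are first-order edge gains of this form that achieve consensus for every $\mu\ge1/\lambda_2(L)$.*

*Proof.* Let $\mathbb Ax=\lambda x$, where $x\ne0$ and $\sum_ix_i=0$. The Riccati equation and (4) give

$$2\operatorname{Re}\lambda\sum_ix_i^*Px_i\le-\sum_ix_i^*Qx_i-\big(2\mu\eta\lambda_2(L)-1\big)\sum_i\|Cx_i\|^2.$$

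If $\operatorname{Re}\lambda\ge0$, then $Qx_i=0$ and $Cx_i=0$ for all $i$. Hence $Ax_i=\lambda x_i$, which contradicts detectability. The same inequality gives the speed bound. Finally, Theorem 3(i) gives $\eta>1/2$ when $\varepsilon\le1/15$. ∎

The range $\mu\ge1/\lambda_2(L)$ is the one used for the common gain in [1, Theorem 2]. Under the stated resistance bound, reducing every edge to order one requires no change to it.

**Remark 3.** A lower bound on $\mu$ cannot be dropped in general, although [1, Theorem 3] asserts this for agents with no poles in the open right half plane. For a triple integrator, the modal polynomial is $s^3+g(k_2s^2+k_1s+k_0)$, where $g$ is $\mu$ times a positive Laplacian eigenvalue. It is Hurwitz only if $gk_1k_2>k_0>0$.

### C. Illustrative Example

Consider planar double integrators with an LQR gain, so that $d_0=q=2$. No common gain of order one achieves consensus on any graph. By Theorem 1, first-order edge gains also fail on paths and cycles. They attain any speed on $K_4$, which splits into two spanning paths.

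Now place $N>2p$ agents on a ring and join each to its $p$ nearest neighbors on either side. Adjacent agents have at least $p-1$ common neighbors. Rayleigh monotonicity gives $\bar L_{ee}\le2/(p+1)$, so first-order gains have load at most $4/(p+1)$.

For $p=19$, Theorem 3(i) gives $\eta^*\ge1/5$ for every $N$. For $p=59$, Corollary 1 applies for every $\mu\ge1/\lambda_2(L)$. In both designs, each edge carries just one of the two components of $C(x_i-x_j)$.

## V. Conclusion

Tree packing decides whether prescribed edge orders allow consensus at a prescribed speed. The diagonal of $\bar L$ bounds the coupling strength that is lost, independently of the number of agents. The bound holds for loads below $1/2$ at every rank $q$, and for loads approaching the optimal threshold $1$ as $q$ grows.

The designs use knowledge of the graph, and no efficient algorithm for the partitions is claimed. Theorem 3(ii) passes the load $1/2$ only for $q>6^4$, so the exact threshold at a fixed $q\ge2$ is not determined. It also remains open whether the constant $(1-\sqrt\varepsilon)^2$, which is asymptotically optimal for general vectors, can be improved for graphs.
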